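# The worst-case exponent of the Halpern subgradient extragradient algorithm for unconstrained quasiconvex potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the self-adaptive Halpern subgradient extragradient algorithm solves unconstrained variational inequalities in an infinite-dimensional Hilbert space, when the operator is the Lipschitz gradient of a quasiconvex function having a minimizer. For anchoring weights of order $n^{-\alpha}$, $0<\alpha\le1$, the smallest residual among the first $n$ iterates has worst-case exponent exactly $\min\{\alpha,(2+\alpha)/4\}$. For convex functions the exponent is $\alpha$, so the two classes separate precisely when $\alpha>2/3$. In that range our lower bound matches the upper bound up to a factor $n^{-\eta}$, for every $\eta>0$. The results cover both the monotone and the non-monotone step size rule. The examples depend on $n$ and come from a dimension-free interpolation lemma for smooth quasiconvex functions.

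## 1. Introduction

Let $H$ be a real Hilbert space, $K\subset H$ a nonempty closed convex set and $F:H\to H$ an operator. The variational inequality problem is

$$\text{find }x^*\in K\text{ with }\langle F(x^*),y-x^*\rangle\ge0\text{ for all }y\in K.\tag{VIP}$$

Yotkaew, Rehman, Panyanak and Pakkaranang [1] proposed two Halpern subgradient extragradient algorithms for quasimonotone, Lipschitz and sequentially weakly continuous operators. They state strong convergence for all weights with $\gamma_k\to0$ and $\sum\gamma_k=\infty$, without a rate. We ask for the best rate that can be added, under the following conditions:

- **(F1)** $K=H$ and $F=\nabla f$, where $f$ is quasiconvex. Thus $F$ is quasimonotone.
- **(F2)** $F$ is $L$-Lipschitz.
- **(F3)** $f$ has a minimizer.
- **(F4)** $\gamma_k\in(0,1)$ and $\gamma_-k^{-\alpha}\le\gamma_k\le\gamma_+k^{-\alpha}$, where $\gamma_\pm>0$ and $0<\alpha\le1$.

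Potential operators are a natural test case: the example in [1], $(5-\|x\|)x$ on a ball, is the gradient of a function quasiconvex on that ball. Condition (F3) cannot be weakened to solvability of (VIP); see Example 4.1.

The algorithm combines Halpern's iteration [2] with the subgradient extragradient method [3], as in [4]. For the non-monotone step size, see also [5]. Anchoring gives residuals $O(1/n)$ for nonexpansive maps and for monotone operators [6, 7]. Under a Minty-type condition, unanchored extragradient methods attain $O(n^{-1/2})$ [8]. For quasiconvex functions, convergence of gradient descent, rates for normalized gradient descent and path lengths were studied in [9, 10, 11, 12]. We know of no earlier sharp rate for an anchored method on this class.

Fix $L$ and the parameters of the algorithm, and let $H$ be infinite-dimensional. Put

$$R_n=\sup\frac{\min_{k\le n}\|\nabla f(x_k)\|}{D},\qquad D=\operatorname{dist}(x_1,\operatorname{argmin}f),$$

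where the supremum is over all $f$ satisfying (F1)–(F3) and all $x_1$ with $D>0$. Our aim is to prove that under (F4), for every $\eta>0$ and all large $n$,

$$c_\eta\,n^{-e(\alpha)-\eta}\le R_n\le C\,n^{-e(\alpha)},\qquad e(\alpha)=\min\Big\{\alpha,\frac{2+\alpha}4\Big\}.\tag{1.1}$$

For $\alpha\le2/3$ one may take $\eta=0$. Our examples satisfy all the hypotheses of [1], so the lower bound also applies to the whole class considered there.

The upper bound uses the observation, from [10, 11], that a ball inside a sublevel set controls the gradient direction. For the lower bound we prescribe a trajectory that keeps entering new directions, as in chain constructions [13], and then interpolate it. Interpolation is used in this way for convex functions in [14, 15]. The main work here is to obtain a quasiconvex interpolant with a nearly optimal Lipschitz constant.

Section 2 collects three preliminary lemmas. Section 3 states the algorithm and proves both bounds. Section 4 illustrates the hypotheses and the exponents.

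## 2. Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $n$, $f$, $D$ or the dimension. We write $a\asymp b$ for $cb\le a\le Cb$.

**Lemma 2.1.** *Assume (F1) and (F2). Suppose that $f(q+\xi)\le\lambda+\frac L2\|\xi\|^2$ for all $\xi$. If $f(y)\ge\lambda$, then*

$$\langle\nabla f(y),y-q\rangle\ge\|\nabla f(y)\|\sqrt{2(f(y)-\lambda)/L}.$$

*For any $p$, the supposition holds with $q=p-\nabla f(p)/L$ and $\lambda=f(p)-\|\nabla f(p)\|^2/(2L)$.*

*Proof.* If $\|\xi\|^2\le2(f(y)-\lambda)/L$, then $f(q+\xi)\le f(y)$, so quasiconvexity gives $\langle\nabla f(y),q+\xi-y\rangle\le0$. Maximize over $\xi$. The last assertion is the descent lemma at $p$. ∎

The next facts about Moreau envelopes are standard; see [16].

**Lemma 2.2.** *Let $a:\mathbb R^N\to\mathbb R$ be $\Lambda$-Lipschitz with $a+\frac\nu2\|\cdot\|^2$ convex. Let $\zeta>0$ and $\zeta\nu\le1/2$. In*

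$$a_\zeta(Z)=\min_{Z'}\{a(Z')+\|Z-Z'\|^2/(2\zeta)\}$$

*the minimizer is unique and is characterized by $(Z-Z')/\zeta\in\partial a(Z')$. The gradient $\nabla a_\zeta(Z)=(Z-Z')/\zeta$ is $3/\zeta$-Lipschitz and has norm at most $\Lambda$. Moreover, $a-\zeta\Lambda^2/2\le a_\zeta\le a$.*

We apply this to finite maxima of $C^1$ functions, where $\partial a$ is the convex hull of the gradients of the maximal terms.

**Lemma 2.3.** *For $\delta>0$ put*

$$S(a)=\max_\pi\{\langle\pi,a\rangle+\tfrac\delta2(1-\|\pi\|^2)\},$$

*where $\pi$ ranges over the probability simplex. Then $S$ is convex and nondecreasing, and $0\le S(a)-\max_ja_j\le\delta/2$. Its gradient is a probability vector and is $1/\delta$-Lipschitz. Near any $a$, the function $S$ depends only on the coordinates with $a_j\ge\max_ia_i-\delta$. If there is only one such coordinate, $S$ equals it.*

*Proof.* The maximizer $\pi=\nabla S(a)$ is the projection of $a/\delta$ onto the simplex. Hence $\pi_j=(a_j/\delta-r)_+$ for some $r\ge\max_ia_i/\delta-1$. The assertions follow. ∎

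## 3. Main results

When $K=H$, both projections in the algorithms of [1] are the identity, and the algorithms take the following form. The monotone rule is the case $\varphi_k\equiv0$.

**Algorithm 1.**

**Step 0.** Choose $x_1\in H$, $\rho_1>0$, $\mu\in(0,1)$, a summable sequence $\varphi_k\ge0$ and weights $\gamma_k$.

**Step 1.** Put $y_k=x_k-\rho_kF(x_k)$. Stop if $y_k=x_k$.

**Step 2.** Put $z_k=x_k-\rho_kF(y_k)$.

**Step 3.** Put $x_{k+1}=\gamma_kx_1+(1-\gamma_k)z_k$.

**Step 4.** Put

$$\rho_{k+1}=\min\Big\{\rho_k+\varphi_k,\ \frac{\mu(\|x_k-y_k\|^2+\|z_k-y_k\|^2)}{2\langle F(x_k)-F(y_k),z_k-y_k\rangle}\Big\},\tag{3.1}$$

omitting the fraction if its denominator is not positive. Return to Step 1.

We translate so that $x_1=0$. A run that stops has residual zero and needs no further attention. Put $\rho_-=\min\{\rho_1,\mu/L\}$ and $\rho_+=\rho_1+\sum\varphi_k$. Call $k$ *regular* if $\|z_k-y_k\|\le\sqrt\mu\,\|x_k-y_k\|$.

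**Lemma 3.1.** *Assume (F1)–(F3). Then $\rho_-\le\rho_k\le\rho_+$, at most $C$ indices are irregular, and $\|x_k\|,\|y_k\|,\|z_k\|\le CD$. For regular $k$ we have $\|F(x_k)\|\le C\|F(y_k)\|$ and*

$$\|z_k-q\|^2\le\|x_k-q\|^2-2\rho_k\langle F(y_k),y_k-q\rangle\qquad(q\in H).\tag{3.2}$$

*Proof.* The fraction in (3.1) is at least $\mu/L$, which gives the bounds on $\rho_k$. Its denominator equals $2\|z_k-y_k\|^2/\rho_k$. An irregular index therefore has $\rho_{k+1}\le(1+\mu)\rho_k/2$. The total decrease of the step sizes is at most $\rho_+$, so there are at most $2\rho_+/((1-\mu)\rho_-)$ irregular indices.

The left side of (3.2) minus the right side equals $\|z_k-y_k\|^2-\|x_k-y_k\|^2$. This proves (3.2). Regularity also gives $\|x_k-z_k\|\ge(1-\sqrt\mu)\|x_k-y_k\|$, which compares the two gradients.

Let $x^*$ be the nearest minimizer. Quasiconvexity gives $\langle F(y_k),y_k-x^*\rangle\ge0$, so $\|z_k-x^*\|\le\|x_k-x^*\|$ for regular $k$. For every $k$ we have $\|y_k-x^*\|,\|z_k-x^*\|\le C\|x_k-x^*\|$, because $F(x^*)=0$. Finally, $\|x_{k+1}-x^*\|\le\max\{D,\|z_k-x^*\|\}$. ∎

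**Theorem 3.1.** *Under (F1)–(F4), Algorithm 1 satisfies*

$$\min_{k\le n}\|\nabla f(x_k)\|\le CD\max\{n^{-\alpha},n^{-(2+\alpha)/4}\}.$$

*If $f$ is convex, the bound improves to $CDn^{-\alpha}$.*

*Proof.* We may assume that $n$ is large. Put $M=n^\alpha$. Choose an interval $I=\{a,\dots,b\}\subset[n/2,n]$ of regular indices with $|I|\ge cn$. It suffices to bound $\varepsilon=\min_{k\in I}\|F(y_k)\|$. We may suppose that $\varepsilon\ge C_*D/M$, where $C_*$ is a sufficiently large constant. The other constants below do not depend on $C_*$.

*Descent in blocks.* Divide $I$ into consecutive blocks. For a block starting at $j$, put

$$G=\|F(y_j)\|,\qquad q=y_j-F(y_j)/L,\qquad\lambda=f(y_j)-G^2/(4L).$$

The next block starts at the first later index $k\in I$ with $f(y_k)\le\lambda$, if there is one. For $k$ in the current block, Lemma 2.1 and (3.2) give

$$\|z_k-q\|^2\le\|x_k-q\|^2-c\varepsilon G.$$

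Initially $\|x_j-q\|\le CG$. As long as this bound persists, $\|z_k-q\|\le\|x_k-q\|-c\varepsilon$. Since $\|x_{k+1}-z_k\|\le CD/M$ and $C_*$ is large, the distance from $x_k$ to $q$ falls by at least $c\varepsilon/2$ at each step. Thus the length $\nu$ of the block and its indices $k$ satisfy

$$\nu\le CG/\varepsilon\le CG^2/\varepsilon^2,\qquad\|x_{k+1}-q\|\le CG.\tag{3.3}$$

Each new block lowers $\lambda$ by at least its own $G^2/(4L)$, and always $\lambda\ge\min f$. Hence

$$\sum_{\text{blocks}}G^2\le4L(f(y_a)-\min f)\le CD^2.\tag{3.4}$$

Write $G_k,q_k,\lambda_k,\nu_k$ for the data of the block containing $k$. It follows that

$$\sum_{k\in I}G_k\le CDM,\qquad\sum_{k\in I}\nu_k\le\frac{CM^2}{C_*^2},\qquad\lambda_i-\lambda_l\ge c\varepsilon^2(l-i-\nu_i)_+\quad(i\le l).\tag{3.5}$$

*The effect of the anchor.* For every $q$,

$$\|x_{i+1}-q\|^2\le(1-\gamma_i)\|z_i-q\|^2+\gamma_i(\|q\|^2-\|x_{i+1}\|^2).$$

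Take $q=q_l$ and iterate over $a\le i\le l$. By Lemma 2.1,

$$\langle F(y_i),y_i-q_l\rangle\ge c\varepsilon\sqrt{\lambda_i-\lambda_l}.$$

By (3.3), $\|q_l\|^2\le\|x_{l+1}\|^2+CDG_l$. With

$$\pi_{il}=\prod_{i<k\le l}(1-\gamma_k),\qquad\Pi_l=\pi_{a-1,l},\qquad U_l=\sum_{i=a}^l\gamma_i\pi_{il}\|x_{i+1}\|^2,$$

we obtain from (3.2) that

$$c\varepsilon\sum_{i=a}^l\pi_{il}\sqrt{\lambda_i-\lambda_l}\le CD^2\Pi_l+\big(\|x_{l+1}\|^2-U_l\big)+CDG_l.$$

Multiply by $\gamma_l/(1-\gamma_l)\asymp1/M$. The first two terms on the right become $CD^2(\Pi_{l-1}-\Pi_l)$ and $U_l-U_{l-1}$. Summing over $l$ and using (3.5) gives

$$\frac\varepsilon M\sum_{i\le l}\pi_{il}\sqrt{\lambda_i-\lambda_l}\le CD^2.\tag{3.6}$$

Choose an integer $m\asymp M$ with $4m\le|I|$. By (3.5), at most $|I|/4$ indices have $\nu_i>m/2$. So there are at least $cnM$ pairs in $I$ with $\nu_i\le m/2$ and $m\le l-i\le2m$. Each has $\pi_{il}\ge c$ and $\lambda_i-\lambda_l\ge c\varepsilon^2M$. Now (3.6) yields $\varepsilon^2n\sqrt M\le CD^2$, as required.

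*The convex case.* Inequality (3.2) with $q=x^*$ gives

$$c(f(y_k)-\min f)\le\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2+CD^2/M.$$

Some $k$ in the first half of $I$ therefore has $f(y_k)-\min f\le CD^2/M$. Start the blocks there. Then (3.3) and the first inequality in (3.4) give

$$cn\le CD^2/(M\varepsilon^2)\le CM/C_*^2.$$

This is impossible for large $C_*$. Hence $\varepsilon<C_*D/M$. ∎

We turn to the lower bound. The next lemma realizes prescribed points $p_i$, gradients $u_i$ and values $\tau_i$ by a quasiconcave function. Its main hypothesis, (b), says that later points lie well inside the half-spaces determined by earlier points.

**Lemma 3.2.** *Fix an integer $J\ge2$ and a number $A\ge2$. Let $0<v\le w$ and $B\ge2$. Let $W:\mathbb R\to[2^Jw,B^{J-1}w]$ be $C^2$, with $|W'|\le1/10$ and $|W''|\le A/W$, and let $\Theta'=1/W$.*

*Consider finitely many triples $(p_i,u_i,\tau_i)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ with $\|u_i\|\le2$. For every ordered pair $i,j$, put*

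$$\Delta=\tau_j-\tau_i,\qquad G=\langle u_i,p_j-p_i\rangle,\qquad E=|\Theta(\tau_j)-\Theta(\tau_i)|,$$

*and assume:*

- *(a) $\|u_i-u_j\|\le A|\Delta|/v$ and $G\ge\max\{\Delta-A\Delta^2/v,\,-A|\Delta|\}$;*
- *(b) if $\Delta\ge0$, then $G\ge(\min\{\Delta,w\}+wE)/A$;*
- *(c) if $\Delta\le0$, then $G\ge-Aw(1+E)$.*

*Then there is a quasiconcave $T\in C^1(\mathbb R^d)$ with $T(p_i)=\tau_i$ and $\nabla T(p_i)=u_i$, such that*

$$\|\nabla T(x)\|\le CB^2\frac{W(T(x))}w,\qquad\operatorname{Lip}(\nabla T)\le CB^6\Big(\frac1v+\frac{\sup W}{w^2}\Big).\tag{3.7}$$

*Here $C$ depends only on $A$ and $J$. Moreover, $\nabla T(x)\ne0$ whenever $T(x)<\max_i\tau_i$.*

*Proof.* We define $T$ by an equation $\Phi(x,T(x))=0$, where $\Phi$ is convex in $x$ and increasing in $t$. The function $\Phi$ will be a smoothed maximum of $\Phi_0,\dots,\Phi_J$. The first of these interpolates the data. The others vary on successively longer scales in $t$, and only adjacent scales will ever compete in the maximum.

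Constants in this proof depend only on $A$ and $J$. Put $\ell_i(x)=\langle u_i,p_i-x\rangle$ and

$$\epsilon_0=\frac1{4A},\qquad\omega_{j+1}=\frac{\epsilon_j}{20A},\qquad\epsilon_{j+1}=\frac{\omega_{j+1}\epsilon_j}4,\qquad\delta=\frac{\epsilon_J}{100A}.$$

*Step 1: the interpolating function.* Let $Q=16A^2$ and $c_0=1/(40A)$. Define $h$ by $h(0)=0$ and

$$h'(r)=\max\{c_0,\min\{Q,1-Qr/v\}\}\qquad(r\le4w).$$

Let $h'$ decrease linearly to zero on $[4w,5w]$ and vanish afterwards. Then $h$ is concave and nondecreasing, $|h''|\le Q/v$ almost everywhere, and

$$h(r)\le\min\{r,w/(4A)\},\qquad h(-r)\le-Qr/2\quad\text{for }r\ge(1-1/Q)v.\tag{3.8}$$

Every pair of data satisfies

$$G-h(\Delta)\ge c\min\{\Delta^2/v,v\}\ge c'v\|u_i-u_j\|^2.\tag{3.9}$$

The second inequality follows from (a) and $\|u_i\|\le2$. For the first, there are four ranges.

- If $\Delta\le-(1-1/Q)v$, use (3.8) and $G\ge-A|\Delta|$.
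- If $-(1-1/Q)v\le\Delta\le(1-c_0)v/Q$, then $h(\Delta)=\Delta-Q\Delta^2/(2v)$, and (a) applies.
- If $(1-c_0)v/Q\le\Delta\le v/(4A)$, then $h(\Delta)\le0.6\Delta$ by concavity, while $G\ge0.75\Delta$.
- If $\Delta\ge v/(4A)$, then $h(\Delta)\le v/(2Q)+5c_0\min\{\Delta,w\}\le\min\{\Delta,w\}/(4A)$, and (b) applies.

Take $\zeta=c''v$ with $c''$ sufficiently small, and put

$$a(x,t)=\max_i\{\ell_i(x)+h(t+\zeta-\tau_i)+\tfrac\zeta2(\|u_i\|^2-1)\},\qquad\Phi_0=a_\zeta/w.$$

The function $a+Qt^2/(2v)$ is jointly convex, so Lemma 2.2 applies. For fixed $t$, the expression minimized in $a_\zeta$ is jointly convex in $(x,x',t')$. Hence $\Phi_0$ is convex in $x$. It is nondecreasing in $t$, with $\|\nabla\Phi_0\|\le C/w$ and $\operatorname{Lip}(\nabla\Phi_0)\le C/(vw)$.

At $(p_j+\zeta u_j,\tau_j-\zeta)$, the $i$th term of $a$ equals

$$-G+h(\Delta)+\tfrac\zeta2\|u_i-u_j\|^2-\tfrac\zeta2(\|u_j\|^2+1).$$

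By (3.9), the $j$th term is maximal there, and its gradient is $(-u_j,1)$. This point is therefore the minimizer associated with $(p_j,\tau_j)$, and

$$\Phi_0(p_j,\tau_j)=0,\qquad\nabla\Phi_0(p_j,\tau_j)=(-u_j,1)/w.\tag{3.10}$$

*Step 2: the slower functions.* Put

$$m(x,s)=\frac1{2A}+\max_i\Big\{\frac{\ell_i(x)}w-\frac{\Theta(\tau_i)}A-2A\big(1+\Theta(\tau_i)-\Theta(s)\big)\mathbf 1_{\{\tau_i>s\}}\Big\}.$$

Let $M(\cdot,s)$ be the Moreau envelope of $m(\cdot,s)$ with parameter $\delta w^2/2$. It is convex, and $m-\delta\le M\le m$. Its gradient has norm at most $2/w$ and is $C/w^2$-Lipschitz. For $s\le s'$,

$$0\le M(x,s')-M(x,s)\le2A(1+\Theta(s')-\Theta(s)),$$

because the same holds for $m$. Since $|W'|\le1/10$, the oscillation of $M(x,\cdot)$ on $[t-3W(t),t+3W(t)]$ is at most $20A$.

Define $W_j=w(W/w)^{(j-1)/(J-1)}$ for $1\le j\le J$, and $W_j=W$ for $j>J$. Then $|W_j'|\le1/10$ and $|W_j''|\le C/W_j$. Also $2\le W_{j+1}/W_j\le B$ for $j<J$.

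Fix smooth probability densities $\kappa$ and $\chi$, supported in $[1,2]$ and $[-3,3]$ respectively, with $\chi\ge1/8$ on $[-2,2]$. Given $(x,t)$, write $N(s)=M(x,s)+\Theta(t)/A$. For $1\le j\le J$ put

$$N_j^\pm=\int N(t\pm W_j(t)r)\kappa(r)\,dr,\qquad N_j^0=\int N(t+W_{j+1}(t)r)\chi(r)\,dr,$$

$$\Phi_j=(1-\omega_j-\delta)N_j^-+\omega_jN_j^++\delta N_j^0-\epsilon_j.$$

These functions are convex in $x$, and

$$\big|\Phi_j+\epsilon_j-(1-\omega_j)N_j^--\omega_jN_j^+\big|\le20A\delta.\tag{3.11}$$

For $V=W_j(t)$ and $r=(s-t)/V$, integration by parts gives

$$\partial_t\int M(x,t+Vr)\chi(r)\,dr=\int\frac{(1+V'r)\chi(r)}V\,d_sM(x,s),\tag{3.12}$$

and similarly for the other kernels. Here $1+V'r\ge0.7$ on the support. In particular, $\partial_t\Phi_j\ge1/(AW)$.

As functions of $s$, the kernels in $\Phi_j$ have first and second $t$-derivatives with integral zero and with $L^1$ norms at most $C/W_j$ and $C/W_j^2$. Together with the oscillation bound, this gives

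$$\begin{gathered}\|\nabla_x\Phi_j\|\le\frac Cw,\qquad\operatorname{Lip}_x(\nabla_x\Phi_j)\le\frac C{w^2},\\ |\partial_t\Phi_j|\le\frac C{W_j},\qquad\|\partial_t\nabla_x\Phi_j\|\le\frac C{wW_j},\qquad|\partial_t^2\Phi_j|\le\frac C{W_j^2}.\end{gathered}\tag{3.13}$$

Let $\Phi=S(\Phi_0,\dots,\Phi_J)$, with $S$ from Lemma 2.3. It is convex in $x$.

*Step 3: only adjacent scales compete.* Fix $(x,t)$. Let $\Phi_*=\max_j\Phi_j$, and call $k$ *active* if $\Phi_k\ge\Phi_*-\delta$. We first show that every active $k<J$ satisfies

$$N(t+W_{k+1})\ge\Phi_*+3\epsilon_k/4.\tag{3.14}$$

For $k\ge1$, this follows from (3.11) and $N_k^\pm\le N(t+2W_k)\le N(t+W_{k+1})$.

For $k=0$, let $i$ be any maximal term of $a$ at the minimizer defining $a_\zeta(x,t)$. That minimizer is within $C\zeta$ of $(x,t)$. Hence, for small $c''$,

$$\ell_i(x)/w\ge\Phi_*-h(t-\tau_i)/w-2\delta.$$

Consider the $i$th term of $m$ at $s=\min\{\tau_i,t+w\}$. If $\tau_i\le t$, use $h\le w/(4A)$. If $r=\tau_i-t>0$, then $\Theta(\tau_i)-\Theta(t)\le r/w$. The indicator term vanishes for $r\le w$ and costs at most $2Ar/w$ otherwise. By (3.8), $-h(-r)/w$ covers both losses. In all cases,

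$$N(\min\{\tau_i,t+w\})\ge\Phi_*+\epsilon_0-3\delta.\tag{3.15}$$

Since $W_1=w$, this proves (3.14).

Now (3.14) gives $N_{k+1}^+\ge\Phi_*+3\epsilon_k/4$. Combine this with (3.11), $\Phi_{k+1}\le\Phi_*$ and $\omega_{k+1}\epsilon_k=4\epsilon_{k+1}$. We obtain

$$N(t-2W_{k+1})\le N_{k+1}^-\le\Phi_*-\epsilon_{k+1}.\tag{3.16}$$

For $j\ge k+2$ we have $N_j^-\le N(t-2W_{k+1})$ and $20A\omega_j\le\epsilon_{k+1}$. Therefore

$$\Phi_j\le N_j^-+20A\omega_j+20A\delta-\epsilon_j<\Phi_*-\delta.$$

Thus there are at most two active indices, and they are consecutive.

Next we claim that every active $k$ satisfies

$$\partial_t\Phi_k\ge c/W_{k+1}.\tag{3.17}$$

For $k=J$ this was shown in Step 2. For $1\le k<J$, (3.14) and (3.16) show that $N$ increases by at least $3\epsilon_k/4$ on $[t-2W_{k+1},t+W_{k+1}]$. Apply (3.12) to $N_k^0$. For $k=0$, (3.15) and (3.16) force $\tau_i>t-2w$ for every maximal term $i$. Its $t$-derivative at the minimizer is then at least $c_0$, so $\partial_t\Phi_0\ge c_0/w$.

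*Step 4: the function $T$.* By (3.17), $\partial_t\Phi>0$ everywhere. Also $\Phi(x,t)\to\pm\infty$ as $t\to\pm\infty$. Thus $\Phi(x,T(x))=0$ defines a $C^1$ function $T$. Its superlevel sets $\{T\ge t\}=\{\Phi(\cdot,t)\le0\}$ are convex.

Fix a point of the graph of $T$, and let $k$ be its least active index.

- If $k\ge1$, use the variables $(\xi,\theta)=(x/w,t/W_k)$, with $W_k$ frozen at this point, and put $\Psi=\Phi$.
- If $k=0$, use $(\xi,\theta)=(x/v,t/v)$ and put $\Psi=(w/v)\Phi$.

By Lemma 2.3, only the active functions matter nearby. Step 1, (3.13) and (3.17) show that, near this point, $\nabla\Psi$ is bounded by $C$ and is $C$-Lipschitz, while $\partial_\theta\Psi\ge cB^{-2}$. The implicit function therefore has gradient $-\nabla_\xi\Psi/\partial_\theta\Psi$ of norm at most $CB^2$. This gradient is locally $CB^6$-Lipschitz. Returning to $(x,t)$ gives (3.7) locally, and hence globally.

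At $(x,t)=(p_j,\tau_j)$, conditions (b) and (c) give $N(s)\le-1/(2A)$ for all $s\le\tau_j-w$. Indeed, (b) handles the terms with $\tau_i\le s$. The indicator term handles the others, using (b) when $\tau_i\le\tau_j$ and (c) when $\tau_i>\tau_j$. Consequently, for $k\ge1$,

$$\Phi_k\le-\tfrac1{2A}+20A\omega_1+20A\delta<-\delta.$$

So $\Phi=\Phi_0$ near this point, and (3.10) gives the interpolation.

Finally, if $T(x)<\tau_j$, then $\Phi(p_j,T(x))<0=\Phi(x,T(x))$. Convexity gives $\nabla_x\Phi(x,T(x))\ne0$, so $\nabla T(x)\ne0$. ∎

**Theorem 3.2.** *Let $H$ be infinite-dimensional and assume (F4). Fix $L>0$ and the parameters of Algorithm 1. For every $\eta>0$ and all sufficiently large $n$:*

1. *$R_n\ge cn^{-\alpha}$, and this bound is attained by a convex function of one variable.*
2. *$R_n\ge c_\eta n^{-(2+\alpha)/4-\eta}$.*

*The examples depend on $n$ and on the parameters. Each depends on finitely many coordinates, so its gradient is sequentially weakly continuous. Every zero of its gradient is a global minimizer.*

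*Proof.* On the line, suppose that $F$ equals a constant $-m<0$ at all points queried so far. Then $x_{k+1}=(1-\gamma_k)(x_k+\rho_km)$, and induction gives

$$0\le x_k\le\rho_+mk^\alpha/\gamma_-.\tag{3.18}$$

For part 1, let $f'=-1$ up to $\rho_+n^\alpha/\gamma_-+\rho_+$. Then let $f'$ increase to zero with slope $L$ and stay zero. The first $n$ residuals equal $1$, and $D\le Cn^\alpha$.

For part 2, fix an integer $J\ge\max\{14/\alpha,11/\eta\}$. Constants may now depend on $J$. Put

$$B=n^{1/J},\qquad v=B^7,\qquad w=vn^{\alpha/2},\qquad X_0=\sqrt{nw}.$$

Then $v^2\le w\le n^\alpha$. We construct $f$ with

$$\operatorname{Lip}(\nabla f)\le\min\{L,\mu/\rho_+\},\qquad D\le CX_0,\qquad\min_{k\le n}\|\nabla f(x_k)\|\ge1/v.\tag{3.19}$$

This suffices, because $1/(vX_0)=n^{-(2+\alpha)/4}v^{-3/2}$. By (3.1), the first inequality forces $\rho_{k+1}=\rho_k+\varphi_k$. We use these step sizes throughout.

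*Step 1: an initial run on a line.* Let $m(\xi)=1/v$ for $\xi\le X_0$ and $m(\xi)=1$ for $\xi\ge2X_0$, with $m$ affine in between. Run Steps 1–3 of the algorithm on $\mathbb R$ with $F=-m$.

Suppose that $x_k<3X_0$ for all $k\le n$. Modify $m$ so that it decreases linearly to zero on $[4X_0,5X_0]$ and stays zero. A primitive of $-m$ then satisfies (3.19).

Otherwise, let $k_0\le n$ be the first index with $X:=x_{k_0}\ge3X_0$. Then $X\asymp X_0$. Let $k_*\le k_0$ be the first index with $x_{k_*}>X_0-\rho_+$. By (3.18), $k_*^\alpha\ge cvX_0$. Hence

$$k_0\ge w,\qquad Xk^{-\alpha}\le C/v\quad(k\ge k_*).\tag{3.20}$$

The points $x_1,\dots,x_{k_0}$ and $y_1,\dots,y_{k_0-1}$ are at most $X+C/v$. For $y_k$ this is clear if $x_k\le2X_0$. Otherwise $k\ge k_*$ and $y_k=x_{k+1}/(1-\gamma_k)$, so (3.20) applies.

*Step 2: continuation along a curve.* Work in $\mathbb R\oplus L^2(\mathbb R)$, and identify the line with $\mathbb Re$, where $e=(1,0)$. Put $b(s)=\sqrt{w/(w+s_+)}$. Define a unit-speed curve by

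$$P(0)=Xe,\qquad P'(s)=\Big(b(s),\ \sqrt{1-b(s)^2}\;w^{-1/2}\mathbf 1_{[s,s+w]}\Big).$$

For $s\le\sigma$,

$$b(s)b(\sigma)+\sqrt{1-b(s)^2}\sqrt{1-b(\sigma)^2}\ge\frac{w+s_+}{w+\sigma_+}\ge1-\frac{\sigma-s}w.$$

The two normalized indicators have inner product $(1-|s-\sigma|/w)_+$. Therefore

$$\max\Big\{b(s)b(\sigma),1-\frac{2|s-\sigma|}w\Big\}\le\langle P'(s),P'(\sigma)\rangle\le b(s)b(\sigma)+\mathbf 1_{\{|s-\sigma|\le w\}}.\tag{3.21}$$

For $0\le s\le Cn$ and $\sigma\le Cn$, we have $\int_0^sb\le2\sqrt{ws}\le CX$ and $w\le CXb(\sigma)$. Integrating (3.21) gives

$$\|P(s)\|\le CX,\qquad\langle P(s),P'(\sigma)\rangle\asymp Xb(\sigma).\tag{3.22}$$

Set $s_0=0$, $u_0=e$ and $t_*=\rho_+n+1$. For $j\ge1$ and $k=k_0+j-1$, define

$$s_j=s_{j-1}+\rho_k,\qquad x_{k+1}=P(s_j),\qquad y_k=P(s_{j-1})+\rho_ku_{j-1},$$

$$u_j=\frac{P(s_j)-P(s_{j-1})}{\rho_k}+\frac{\gamma_k}{(1-\gamma_k)\rho_k}P(s_j).\tag{3.23}$$

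Stop when $s_j\ge2t_*$, which takes $O(n)$ steps. By construction, $x_{k+1}=(1-\gamma_k)(x_k+\rho_ku_j)$. So these are the iterates of the algorithm as long as $F(y_k)=F(x_{k+1})=-u_j$.

We prescribe the following groups of triples.

- Group $0$ contains $(\xi e,e,\xi-X)$ for each point $\xi$ listed at the end of Step 1. Its curve parameter is $s=\min\{\xi-X,0\}$.
- Group $j\ge1$ contains $(x_{k+1},u_j,s_j)$ and $(y_k,u_j,s_j+\langle u_j,y_k-x_{k+1}\rangle)$. Both have curve parameter $s=s_j$.

By (3.20)–(3.23) and $w\ge v^2$, every triple $(p,u,\tau)$ with parameter $s$ satisfies

$$\|p-P(s)\|+\|u-P'(s)\|+|\tau-s|\le C/v.\tag{3.24}$$

In particular, $1/2\le\|u\|\le2$.

*Step 3: the hypotheses of Lemma 3.2.* Put $r(s)=w+(s+\sqrt{s^2+w^2})/2$. Then $r\asymp w+s_+$, $0<r'<1$ and $|r''|\le C/r$. Define

$$\frac1\Lambda=\frac1r+\frac{X}{(k_0+r)^\alpha\sqrt{wr}}+n^{-\alpha},\qquad W=2^Jw+\frac\Lambda{20}.$$

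Each summand $g$ of $1/\Lambda$ satisfies $|dg/dr|\le2g/r$ and $|d^2g/dr^2|\le Cg/r^2$. Also $cw\le\Lambda\le\min\{r,n^\alpha\}$. Hence, for large $n$,

$$|W'|\le\tfrac1{10},\qquad|W''|\le C/W,\qquad W\asymp\Lambda,\qquad W\le Cn^\alpha\le B^{J-1}w.$$

Introduce the nonincreasing function $\beta(s)=b(s)+X(k_0+s_+)^{-\alpha}$. For $s\le Cn$, the last summand of $1/\Lambda$ is at most a constant times the second. Thus

$$w\Theta'(s)=w/W(s)\asymp\beta(s)b(s).\tag{3.25}$$

Two triples in the same group have equal $u$ and satisfy $G=\Delta$. Condition (a) is immediate, and (b) follows from $W\ge w$. Condition (c) follows from $W\asymp w$ on $(-\infty,1]$ for group $0$, and from $|\Delta|\le C/v$ for the other groups.

Now take triples in different groups, with parameters $s$ and $s'$. Then $|s-s'|\ge\rho_1$. Let $u$ belong to the first triple, and put $g(\sigma)=\langle u,P'(\sigma)\rangle$. By (3.24),

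$$G=\int_s^{s'}g(\sigma)\,d\sigma+O(1/v),\qquad\Delta=s'-s+O(1/v).$$

From (3.21) and (3.24),

$$|g(\sigma)-1|\le C/v+2|\sigma-s|/w,\qquad|g|\le2,\qquad\|u-u'\|\le C/v+2\sqrt{|s-s'|/w}.$$

These estimates imply (a), since $|s-s'|\ge\rho_1$ and $w\ge v^2$.

The first term in (3.23) is an average of $P'$ over an interval of bounded length. The coefficient of $P(s_j)$ is comparable to $(k_0+s_j)^{-\alpha}$. Hence (3.21) and (3.22) give

$$c\beta(s)b(\sigma)\le g(\sigma)\le C\beta(s)b(\sigma)+\mathbf 1_{\{|\sigma-s|\le2w\}},$$

and $g(\sigma)\ge1/2$ for $|\sigma-s|\le w/5$. The same bounds hold in group $0$, where $g=b$ and $\beta(s)\asymp1$.

If $s'>s$, then $\beta(s)\ge\beta(\sigma)$ on $[s,s']$. Integrating the lower bounds and using (3.25) gives (b). If $s'<s$, then $\beta(s)\le\beta(\sigma)$ on $[s',s]$, and the upper bound gives (c). The errors $O(1/v)$ are absorbed because $|s-s'|\ge\rho_1$ and $w\Theta'\le1$. So (a)–(c) hold with a constant $A$ independent of $n$.

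*Step 4: the potential.* Apply Lemma 3.2 in the finite-dimensional span of the data. By (3.7), $\operatorname{Lip}(\nabla T)\le C/B$. Put $f=\psi\circ T$, where $\psi'(t)=-m(X+t)$ for $t\le t_*$. Let $\psi'$ increase linearly from $-1$ to $0$ on $[t_*,2t_*]$ and vanish afterwards. Since $\psi$ is nonincreasing, $f$ is quasiconvex.

The derivative $\psi'$ varies on two intervals. The first lies in $(-\infty,0]$, where $W\le Cw$, and there

$$|\psi''|\,\|\nabla T\|^2\le CB^4/X_0.$$

On $[t_*,2t_*]$, the same product is at most $CB^4n^{2\alpha}/(nw^2)\le CB^4/v^2$. Hence $\operatorname{Lip}(\nabla f)\to0$ as $n\to\infty$, which gives the first part of (3.19).

At every data point, $\nabla f(p)=\psi'(\tau)u$. All points queried during the first $n$ iterations have $\tau\le t_*$. By induction, the algorithm follows the prescribed trajectory. Its residual is at least $1/v$ on the line and at least $1/2$ on the curve.

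The last point $P(s_j)$ has $T\ge2t_*$, so it minimizes $f$. By (3.22), $D\le CX_0$. This proves (3.19).

If $T(x)<2t_*$, then both $\psi'(T(x))$ and $\nabla T(x)$ are nonzero. So every critical point is a global minimizer. Finally, embed the finite-dimensional space in $H$ and compose $f$ with the orthogonal projection onto it. ∎

Theorems 3.1 and 3.2 together prove (1.1).

## 4. Illustrations

**Example 4.1.** Let $H=K=\mathbb R$ and $F(x)=\min\{x^2,1\}$. This is the Lipschitz derivative of an increasing function, so it is quasimonotone. The only solution of (VIP) is $0$. Starting from $x_1=-1$, Algorithm 1 has $x_k\le-1$ and $F(x_k)=1$ for every $k$.

Thus (F3) cannot be replaced by solvability. The example also shows that the convergence theorems of [1] need an additional hypothesis. Their proof uses $\langle F(y),y-x^*\rangle\ge0$ for all $y\in K$, which does not follow from quasimonotonicity. In the examples of Theorem 3.2 every solution has this property, so the lower bound does not rely on that gap.

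**Example 4.2.** Take $\gamma_k=(k+1)^{-\alpha}$. Table 1 lists the worst-case exponents given by Section 3 under (F1)–(F3). They are the same for both step size rules.

*Table 1. Exact residual exponents.*

| $\alpha$ | Convex $f$ | Quasiconvex $f$ |
|---|---|---|
| $1/2$ | $1/2$ | $1/2$ |
| $2/3$ | $2/3$ | $2/3$ |
| $4/5$ | $4/5$ | $7/10$ |
| $1$ | $1$ | $3/4$ |

## Conclusion

For unconstrained quasiconvex potentials with a Lipschitz gradient and a minimizer, anchoring weights of order $n^{-\alpha}$ give the dimension-free residual exponent $\min\{\alpha,(2+\alpha)/4\}$. Passing from convexity to quasiconvexity leaves the order unchanged up to $\alpha=2/3$ and costs a power of $n$ beyond it. The non-monotone step size rule does not change the exponent. We have not removed the factor $n^{-\eta}$ for $\alpha>2/3$, and we claim no upper bound for constrained problems or for weights outside (F4).
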